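# Spectral Posterior Sampling for Plackett–Luce Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative Luce spectral ranking (I-LSR) seeks the maximum-likelihood estimate of Luce's choice model through a sequence of stationary distributions. We ask what it computes if every observation receives a fresh exponential weight at every iteration. The answer is the Bayesian posterior. The iterates form a Markov chain whose invariant law is exactly the posterior, under a flat prior on the log-strengths or any Dirichlet prior. The resulting sampler has no step size and no rejection step. On every dataset, two of its iterations contract at least as much, in operator norm, as one sweep of the standard Gibbs sampler. A second version mixes in logarithmically many iterations once the algebraic connectivity of the Fisher information is polylogarithmic, and in a constant number once it is polynomial. This includes datasets on which the Gibbs sampler needs polynomially many sweeps.

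## 1 Introduction

In Luce's choice model, item $i$ has a strength $\pi_i>0$ and is chosen from a set $A$ with probability $\pi_i/\pi(A)$, where $\pi(A)=\sum_{j\in A}\pi_j$. The model covers Bradley–Terry comparisons and Plackett–Luce rankings. Maystre and Grossglauser [1] recognized its likelihood equations as the balance equations of a Markov chain on the items. In their algorithm I-LSR, a choice among $A$ contributes a transition rate $1/\pi(A)$ from each loser to the winner. The stationary distribution of this chain replaces $\boldsymbol\pi$, and the step is repeated.

Applications often call for uncertainty as well as a point estimate. A familiar device is to give the observations random weights and solve the weighted problem to convergence, which approximates the posterior [2]. We ask what happens if, instead, the weights are *redrawn after every iteration of I-LSR*. The iterates then keep fluctuating, and each one is a complicated rational function of the weights. We show that their long-run law is nevertheless explicit: with exponential weights, it is the posterior itself, at every sample size (Theorem 1).

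Changing one line of I-LSR thus produces a posterior sampler, and we give two results on its speed. First, it needs at most twice as many iterations as the Gibbs sampler of Caron and Doucet [3] for a given worst-case $L^2$ contraction (Theorem 2). Second, we may replace the observed choices by their fitted values without changing the posterior. The sampler then mixes in a logarithmic number of iterations under a single condition on the Fisher information (Theorem 3). No further assumption is made on the degrees, the sizes of the choice sets, the range of the strengths or the correctness of the model.

After fixing notation, we review earlier work in Section 2. Section 3 derives the samplers and Section 4 analyzes their convergence. The supplementary material contains the proof of Theorem 3.

**Posterior distribution.** There are $n\ge2$ items, forming the set $V$. The data are $\mathcal D=\{(c_\ell,A_\ell,\alpha_\ell)\mid \ell=1,\dots,d\}$, where $c_\ell$ is chosen from $A_\ell$ and $\alpha_\ell>0$ is a weight, equal to $1$ for an ordinary observation. Let $w_i=\sum_{\ell:c_\ell=i}\alpha_\ell$ and $N=\sum_\ell\alpha_\ell$, and assume $N\ge1$. We normalize $\sum_i\pi_i=1$ and identify $\boldsymbol\pi$ with its centered logarithm $\boldsymbol\theta\in\mathbf 1^\perp$. With $P_\ell(\boldsymbol\pi)=\pi_{c_\ell}/\pi(A_\ell)$, the posterior under the flat prior on $\boldsymbol\theta$ is

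$$\nu(d\boldsymbol\theta)\propto\prod_\ell P_\ell(\boldsymbol\pi)^{\alpha_\ell}\,d\boldsymbol\theta=\prod_i\pi_i^{w_i}\prod_\ell\pi(A_\ell)^{-\alpha_\ell}\,d\boldsymbol\theta. \tag{1}$$

A Dirichlet$(a_1,\dots,a_n)$ prior has density proportional to $\prod_i\pi_i^{a_i}$ with respect to $d\boldsymbol\theta$. It is included in (1) by appending the observations $(i,V,a_i)$.

**Comparison graph.** The graph $G_{\mathcal D}$ has an edge $j\to i$ if $i$ is chosen from some set containing $j\neq i$. We assume that it is strongly connected, which is automatic under a Dirichlet prior. Then the density (1) has a unique mode $\hat{\boldsymbol\pi}$, the maximum-likelihood (ML) estimate for $\mathcal D$ [4]. It also has exponential tails. Indeed, let $\operatorname{osc}\boldsymbol\theta=\max_i\theta_i-\min_i\theta_i$. A path from the strongest to the weakest item contains an edge with $\theta_j-\theta_i\ge\operatorname{osc}\boldsymbol\theta/n$, so some $P_\ell$ is at most $e^{-\operatorname{osc}\boldsymbol\theta/n}$.

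## 2 Related work

Caron and Doucet [3] interpreted Hunter's minorization-maximization (MM) algorithm [4] as an EM algorithm, and obtained a Gibbs sampler from the same latent variables. We keep their latent variables, but replace the conditional draw of the strengths by a deterministic computation. Other approaches include expectation propagation [5], which is approximate, and Pólya–Gamma augmentation for pairwise data with Gaussian priors [6]. General-purpose samplers also apply, but their guarantees grow polynomially with the dimension. For the Metropolis-adjusted Langevin algorithm, the worst-case mixing time from a warm start scales as $\sqrt n$, up to logarithms, even for well-conditioned targets [7].

Sampling by randomly perturbed optimization includes the weighted likelihood bootstrap of Newton and Raftery [2], which is in general only approximate, and the local perturbations of Papandreou and Yuille [8], which are exact for Gaussian targets. Nguyen and Zhang [9] use I-LSR with deterministic observation weights to fit mixtures. Alternating a conditional draw with a move that preserves energy and volume is the principle behind over-relaxation [10] and Hamiltonian Monte Carlo [11].

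The closest mathematical precedents lie outside statistics. In the variables $1/\pi_i$, the map in our Lemma 1 is the $R$-system of Galashin and Pylyavskyy [12]. Its invertibility and its conserved quantity are their Theorem 2.3 and Proposition 5.2. We need in addition that it preserves volume, and we include short proofs of all three facts. On a directed cycle, Theorem 1 recovers the stationary law of the periodic log-gamma polymer [13, 14]. It is also akin to the time-reversal property of random walks in Dirichlet environments [15]. Finally, Yang and Ma [16] recently bounded the entrywise error of the ML estimate and of Rank Centrality in terms of algebraic connectivity. Our Lemma 3 is a bound of the same form for a different random chain, which we prove by Moser's iteration [17].

To our knowledge, neither the link between I-LSR and $R$-systems nor the resulting sampler has been described before. We also know of no earlier logarithmic mixing bound for this posterior on general comparison graphs.

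## 3 Algorithms

Given $\boldsymbol\pi$, draw independent unit-scale variables $\Gamma_\ell\sim\mathrm{Gamma}(\alpha_\ell)$, and set

$$\lambda_{ji}=\sum_{\ell:\ c_\ell=i,\ j\in A_\ell}\frac{\Gamma_\ell}{\pi(A_\ell)},\qquad j\ne i. \tag{2}$$

Let $\boldsymbol\pi'$ be the stationary distribution of the continuous-time chain with these rates. We call this update *randomized Luce spectral ranking* (R-LSR) and denote its transition kernel by $K$. For ordinary observations the $\Gamma_\ell$ are exponential, and replacing them by $1$ gives I-LSR.

| **Algorithm 1** R-LSR | **Algorithm 2** R-LSR on fitted choices |
|---|---|
| **Require:** data $\mathcal D$, initial $\boldsymbol\pi$ | **Require:** data $\mathcal D$, ML estimate $\hat{\boldsymbol\pi}$ |
| 1: **loop** | 1: $\hat{\mathcal D}\leftarrow\varnothing$ |
| 2: &emsp;draw $\Gamma_\ell\sim\mathrm{Gamma}(\alpha_\ell)$ for all $\ell$ | 2: **for** all $\ell$ and $i\in A_\ell$ **do** |
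| 3: &emsp;form the rates $\lambda$ by (2) | 3: &emsp;add $(i,A_\ell,\alpha_\ell\hat\pi_i/\hat\pi(A_\ell))$ to $\hat{\mathcal D}$ |
| 4: &emsp;$\boldsymbol\pi\leftarrow$ stationary distribution of $\lambda$ | 4: **end for** |
| 5: &emsp;**output** $\boldsymbol\pi$ | 5: run Algorithm 1 on $\hat{\mathcal D}$ from $\hat{\boldsymbol\pi}$ |

### 3.1 The posterior as an invariant law

Suppose that $\boldsymbol\pi\sim\nu$, and change variables to $x_\ell=\Gamma_\ell P_\ell(\boldsymbol\pi)$. The powers of $P_\ell$ cancel, and the joint density of $(\boldsymbol\theta,\boldsymbol x)$ is proportional to

$$\Big(\prod_\ell x_\ell^{\alpha_\ell-1}e^{-x_\ell}\Big)e^{-F_{\boldsymbol x}(\boldsymbol\theta)},\qquad F_{\boldsymbol x}(\boldsymbol\theta)=\sum_{j\ne i}X_{ji}\frac{\pi_j}{\pi_i}, \tag{3}$$

where $X_{ji}=\sum_{\ell:c_\ell=i,\,j\in A_\ell}x_\ell$ for $j\ne i$, and $X_{ii}=0$. The rates (2) become $\lambda_{ji}=X_{ji}/\pi_i$. The balance equations for $\boldsymbol\pi'$ therefore read

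$$\sum_jX_{ji}\frac{\pi'_j}{\pi_i}=\sum_kX_{ik}\frac{\pi'_i}{\pi_k}\qquad\forall i. \tag{4}$$

These equations are linear both in $\boldsymbol\pi'$ and in $1/\boldsymbol\pi$. The next lemma draws on this symmetry.

**Lemma 1.** *For every positive $\boldsymbol x$, the map $\boldsymbol\theta\mapsto\boldsymbol\theta'$ defined by (4) is a diffeomorphism of $\mathbf 1^\perp$. It preserves both $F_{\boldsymbol x}$ and Lebesgue measure.*

*Proof.* Given $\boldsymbol\pi'$, equation (4) says that $1/\boldsymbol\pi$ is proportional to the stationary distribution of the chain with rate $X_{ji}\pi_j'$ from $i$ to $j$. This chain is irreducible, so the map is bijective. It is smooth in both directions, because the stationary distribution of an irreducible chain depends smoothly on its rates.

Multiplying (4) by $\pi_i/\pi'_i$ and summing over $i$ gives $F_{\boldsymbol x}(\boldsymbol\theta')=F_{\boldsymbol x}(\boldsymbol\theta)$.

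For the volume, put $\phi_{ji}=X_{ji}e^{\theta'_j-\theta_i}$. Then (4) states that $\sum_j\phi_{ji}=\sum_k\phi_{ik}$. Call this common value $s_i$, and let $M=\operatorname{diag}(\boldsymbol s)-\phi$. Differentiation gives

$$\sum_j\phi_{ji}(d\theta'_j-d\theta_i)=\sum_k\phi_{ik}(d\theta'_i-d\theta_k),\qquad\text{that is,}\qquad M^\intercal d\boldsymbol\theta'=-M\,d\boldsymbol\theta .$$

Since $M\mathbf 1=M^\intercal\mathbf 1=0$, the two matrices restrict to mutually adjoint operators on $\mathbf 1^\perp$. These operators have equal determinants. They are invertible because $M+M^\intercal$ is the Laplacian of a connected graph. Hence the Jacobian determinant is $\pm1$. $\square$

**Theorem 1.** *Let $\boldsymbol\pi\sim\nu$, let $\boldsymbol\pi'$ be the next iterate of R-LSR, and put $\Gamma'_\ell=\Gamma_\ell P_\ell(\boldsymbol\pi)/P_\ell(\boldsymbol\pi')$. Then $(\boldsymbol\pi',\Gamma')$ has the same law as $(\boldsymbol\pi,\Gamma)$. In particular, $\nu K=\nu$. From every starting point, the law of the iterates converges to $\nu$ in total variation.*

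*Proof.* By Lemma 1, the map $(\boldsymbol\theta,\boldsymbol x)\mapsto(\boldsymbol\theta',\boldsymbol x)$ preserves the law (3). Since $\Gamma_\ell=x_\ell/P_\ell(\boldsymbol\pi)$ and $\Gamma'_\ell=x_\ell/P_\ell(\boldsymbol\pi')$, the first claim follows.

The next iterate is a function of $Z=(\Gamma_\ell/\pi(A_\ell))_\ell$, and $Z$ has a positive density on $\mathbf R^d_{>0}$ for every $\boldsymbol\pi$. All the measures $K(\boldsymbol\pi,\cdot)$ thus have the same null sets. By invariance, these are the null sets of $\nu$. The chain is therefore $\nu$-irreducible and aperiodic, and all its transition laws are absolutely continuous with respect to $\nu$. Such a chain converges in total variation from every point [18, Theorem 1 and Corollary 1]. $\square$

### 3.2 Observed and fitted choices

The posterior (1) sees the winners only through the totals $w_i$, whereas the sampler also sees who beat whom. We can exploit this freedom. Let $p_{\ell i}=\hat\pi_i/\hat\pi(A_\ell)$ for $i\in A_\ell$, and $p_{\ell i}=0$ otherwise. The likelihood equations are $\sum_\ell\alpha_\ell p_{\ell i}=w_i$. Replacing observation $\ell$ by the observations $(i,A_\ell,\alpha_\ell p_{\ell i})$, $i\in A_\ell$, therefore leaves (1) unchanged.

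This gives Algorithm 2, whose kernel we denote by $\hat K$. By Theorem 1, it also has invariant law $\nu$. To see why it should be fast, replace the Gamma variables by their means. The rates become

$$\lambda_{ji}=\hat\pi_i\sum_{\ell:\ i,j\in A_\ell}\frac{\alpha_\ell}{\hat\pi(A_\ell)\,\pi(A_\ell)},$$

and they satisfy detailed balance with respect to $\hat{\boldsymbol\pi}$ for *every* $\boldsymbol\pi$. Without noise, the iteration forgets its starting point in one step.

An iteration of Algorithm 1 costs one iteration of I-LSR and $d$ Gamma draws. Algorithm 2 uses $D=\sum_\ell|A_\ell|$ draws $\Gamma_{\ell i}$, and its chain has a representation with only $2D$ transitions. Add a state for each $\ell$, entered from each $j\in A_\ell$ at rate $\sum_i\Gamma_{\ell i}/\pi(A_\ell)$ and left for $i$ at rate $\Gamma_{\ell i}$. The stationary distribution restricted to the items is then proportional to $\boldsymbol\pi'$.

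### 3.3 Comparisons, rankings and priors

For pairwise data, a win of $i$ over $j$ adds $\Gamma/(\pi_i+\pi_j)$ to $\lambda_{ji}$. If the wins form a directed cycle, the update is $\pi'_i\propto(\pi_i+\pi_{i+1})/\Gamma_i$, the polymer recursion mentioned in Section 2. The Plackett–Luce likelihood of a $k$-way ranking is a product of $k-1$ choice probabilities, and each factor receives its own independent weight. A Dirichlet prior adds a common $\mathrm{Gamma}(a_i)$ rate from every item to item $i$, a random version of the teleportation in PageRank.

### 3.4 Applicability to other models

Theorem 1 extends to factors $P_\ell(\boldsymbol\pi)=\pi_{c_\ell}/\sum_{j\in A_\ell}b_{\ell j}\pi_j$ with known $b_{\ell j}>0$. Observation $\ell$ then contributes the rate $\Gamma_\ell b_{\ell j}/\sum_tb_{\ell t}\pi_t$ from $j$ to $c_\ell$. In the proof, $X_{ji}$ becomes $\sum x_\ell b_{\ell j}$ and the factor $e^{-x_\ell}$ becomes $e^{-b_{\ell c_\ell}x_\ell}$. This covers home advantage and the Rao–Kupper model of ties [4], conditionally on their additional parameter.

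## 4 Convergence analysis

### 4.1 Comparison with the Gibbs sampler

The Gibbs sampler of [3], written for normalized strengths, also begins by drawing $Z_\ell=\Gamma_\ell/\pi(A_\ell)$. It then sets $Y_i=\sum_{\ell:i\in A_\ell}Z_\ell$ and takes the new $\pi_i$ proportional to $G_i/Y_i$, with independent $G_i\sim\mathrm{Gamma}(w_i)$. Denote its kernel by $K_{\mathrm G}$. Operator norms are taken on the mean-zero functions in $L^2(\nu)$.

**Theorem 2.** *For every dataset, $KK^*\preceq K_{\mathrm G}$. Consequently $\|K^{2t}\|\le\|K_{\mathrm G}^t\|$ for all $t\ge1$. The same holds for $\hat K$.*

*Proof.* Let $\boldsymbol\pi\sim\nu$ and $\tilde Z=Z/\sum_\ell Z_\ell$. The density of $(\boldsymbol\theta,Z)$ is proportional to $\prod_i\pi_i^{w_i}e^{-\pi_iY_i}\prod_\ell Z_\ell^{\alpha_\ell-1}$. Integrating out $\sum_\ell Z_\ell$ shows that the density of $\boldsymbol\theta$ given $\tilde Z$ is proportional to $\prod_i(\pi_iY_i/\sum_j\pi_jY_j)^{w_i}$. The normalized vector $(\pi_iY_i)_i$ is thus Dirichlet$(\boldsymbol w)$ given $\tilde Z$. Hence $K_{\mathrm G}$ resamples $\boldsymbol\pi$ from its conditional law given $\tilde Z$. It is self-adjoint, and

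$$\langle g,K_{\mathrm G}g\rangle=\mathbf E\big[\mathbf E[g(\boldsymbol\pi)\mid\tilde Z]^2\big]. \tag{5}$$

The R-LSR iterate $\boldsymbol\pi'$ is a function of $\tilde Z$, and it has law $\nu$ by Theorem 1. Therefore

$$\langle g,Kf\rangle=\mathbf E\big[\mathbf E[g(\boldsymbol\pi)\mid\tilde Z]\,f(\boldsymbol\pi')\big]\le\langle g,K_{\mathrm G}g\rangle^{1/2}\|f\| .$$

Taking $f=K^*g$ gives $KK^*\preceq K_{\mathrm G}$, and so $\|K^{2t}\|\le\|K_{\mathrm G}\|^t=\|K_{\mathrm G}^t\|$. The datasets $\mathcal D$ and $\hat{\mathcal D}$ have the same Gibbs kernel, since $\sum_i\Gamma_{\ell i}\sim\mathrm{Gamma}(\alpha_\ell)$. This proves the claim for $\hat K$. $\square$

### 4.2 Mixing time

Let $H=\sum_\ell\alpha_\ell(\operatorname{diag}\boldsymbol p_\ell-\boldsymbol p_\ell\boldsymbol p_\ell^\intercal)$ be the observed Fisher information for $\boldsymbol\theta$ at the ML estimate. It is the Laplacian of a connected weighted graph. Let $\kappa$ be its second-smallest eigenvalue, and let $B=\{\boldsymbol\theta:\operatorname{osc}(\boldsymbol\theta-\hat{\boldsymbol\theta})\le1/6\}$.

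**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1/2$ and $L=\log(nN/\varepsilon)$, and suppose that $\kappa\ge CL^3$. Then $\nu(B)\ge1-\varepsilon$. Moreover, for every starting point $\boldsymbol\theta\in B$, including the ML estimate,*

$$\|\hat K^t(\boldsymbol\theta,\cdot)-\nu\|_{\mathrm{TV}}\le\varepsilon\qquad\text{whenever}\qquad t\ge2+\frac{4L}{\log(\kappa/L^3)} .$$

*Proof (sketch).* Matrix concentration shows that the random generator is close to the reversible one of Section 3.2. We deduce that the iterates stay entrywise close to $\hat{\boldsymbol\pi}$, and that two runs sharing their Gamma variables approach each other by a factor $O(\sqrt{L^3/\kappa})$ per step. A last step makes them coincide with high probability. The complete proof is in the supplementary material. $\square$

The hypothesis can be checked on the data. The bound is always $O(L)$, and it is $O(1)$ if $\kappa\ge(nN/\varepsilon)^c$ for a fixed $c>0$. Unlike the spectral gap of a random walk on the comparison graph, $\kappa$ grows in proportion to the amount of data. The theorem therefore covers graphs with very poor expansion.

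### 4.3 An example with two leagues

Take two leagues of $n/2$ players. Each player meets everyone in the same league and exactly $r$ players of the other league, where $1\le r\le n/4$. Every pair that meets plays twice and wins once each. Then $\hat{\boldsymbol\pi}$ is uniform, $N\le n^2$, and $H$ is half the Laplacian of the schedule. Let $\boldsymbol h\in\{\pm1\}^n$ indicate the league. It is an eigenvector of $H$ with eigenvalue $r$. On the orthogonal complement of $\mathbf 1$ and $\boldsymbol h$, all eigenvalues are at least $n/4$. Hence $\kappa=r$.

Consider $f=\boldsymbol h^\intercal\boldsymbol\theta$, the difference between the leagues. Since $w_i\ge n/2$, equation (5) gives

$$\langle f,(I-K_{\mathrm G})f\rangle=\sum_i\operatorname{Var}(\log G_i)\le\sum_i2/w_i\le4 .$$

Let $U$ be the negative log-density of $\nu$. Only the $nr$ games between leagues contribute to $\boldsymbol h^\intercal\nabla^2U\boldsymbol h$, each by at most $1$. Integration by parts gives $\operatorname{Cov}(f,\boldsymbol h^\intercal\nabla U)=n$ and $\mathbf E(\boldsymbol h^\intercal\nabla U)^2\le nr$, so $\operatorname{Var}f\ge n/r$. As $K_{\mathrm G}$ is positive semidefinite, Jensen's inequality shows that the stationary lag-$t$ autocorrelation of $f$ is at least $(1-4r/n)^t$.

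Now let $r=\lfloor\sqrt n\rfloor$ with $n$ large. Gibbs draws up to $\sqrt n/8$ sweeps apart have correlation at least $1/2$. By Theorem 3, stationary draws of Algorithm 2 a constant number of iterations apart are within $2/n$ of independent in total variation.

## 5 Conclusion

With fresh Gamma weights, I-LSR samples the posterior of Luce's model. The reason is that, in suitable coordinates, passing to the stationary distribution preserves both energy and volume. The sampler is never more than a factor of two behind the Gibbs sampler in worst-case contraction, and it can be polynomially ahead.

Our guarantees count iterations, each of which requires a linear solve and so costs more than a Gibbs sweep. They assume exact arithmetic and, for Algorithm 2, an exact ML estimate. We have not measured running times. The mixing time of Algorithm 1, and that of Algorithm 2 for small $\kappa$, remain open beyond the comparison in Theorem 2.

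## References

[1] L. Maystre and M. Grossglauser. Fast and accurate inference of Plackett–Luce models. *NIPS*, 2015.

[2] M. A. Newton and A. E. Raftery. Approximate Bayesian inference with the weighted likelihood bootstrap. *J. R. Stat. Soc. B*, 1994.

[3] F. Caron and A. Doucet. Efficient Bayesian inference for generalized Bradley–Terry models. *J. Comput. Graph. Stat.*, 2012.

[4] D. R. Hunter. MM algorithms for generalized Bradley–Terry models. *Ann. Statist.*, 2004.

[5] J. Guiver and E. Snelson. Bayesian inference for Plackett–Luce ranking models. *ICML*, 2009.

[6] N. G. Polson, J. G. Scott and J. Windle. Bayesian inference for logistic models using Pólya–Gamma latent variables. *J. Amer. Statist. Assoc.*, 2013.

[7] K. Wu, S. Schmidler and Y. Chen. Minimax mixing time of the Metropolis-adjusted Langevin algorithm for log-concave sampling. *JMLR*, 2022.

[8] G. Papandreou and A. L. Yuille. Gaussian sampling by local perturbations. *NIPS*, 2010.

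[9] D. Nguyen and A. Y. Zhang. Efficient and accurate learning of mixtures of Plackett–Luce models. arXiv:2302.05343, 2023.

[10] S. L. Adler. Over-relaxation method for the Monte Carlo evaluation of the partition function for multiquadratic actions. *Phys. Rev. D*, 1981.

[11] S. Duane, A. D. Kennedy, B. J. Pendleton and D. Roweth. Hybrid Monte Carlo. *Phys. Lett. B*, 1987.

[12] P. Galashin and P. Pylyavskyy. $R$-systems. arXiv:1709.00578, 2017.

[13] T. Seppäläinen. Scaling for a one-dimensional directed polymer with boundary conditions. *Ann. Probab.*, 2012.

[14] I. Corwin, Y. Gu and E. Sorensen. Periodic Pitman transforms and jointly invariant measures. Preprint, 2024.

[15] C. Sabot and L. Tournier. Reversed Dirichlet environment and directional transience of random walks in Dirichlet environment. *Ann. Inst. H. Poincaré Probab. Statist.*, 2011.

[16] Y. Yang and C. Ma. Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030, 2026.

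[17] J. Moser. On Harnack's theorem for elliptic differential equations. *Comm. Pure Appl. Math.*, 1961.

[18] L. Tierney. Markov chains for exploring posterior distributions. *Ann. Statist.*, 1994.

[19] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[20] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 1973.

[21] G. O. Roberts and J. S. Rosenthal. One-shot coupling for certain stochastic recursive sequences. *Stochastic Process. Appl.*, 2002.

---

# Supplementary Material

We prove Theorem 3 and assume its hypothesis throughout. The notation $\lesssim$ hides absolute constants, none of which depends on the constant $C$ of the theorem. That constant is chosen last. Note that $L\ge\log(2n)$.

## 1 The balance equations in relative coordinates

Products and powers of vectors are entrywise, and $\langle f\rangle=\frac1n\sum_if_i$. For $f,g\in\mathbf R^n$, let $\bar f_\ell$, $\sigma_\ell(f)$ and $\operatorname{Cov}_\ell(f,g)$ be the mean, standard deviation and covariance under $\boldsymbol p_\ell$. Define

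$$\|f\|_H^2=f^\intercal Hf=\sum_\ell\alpha_\ell\sigma_\ell(f)^2,\qquad\|f\|_*^2=\|f\|_H^2+\kappa\|f\|_2^2 .$$

If $f\perp\mathbf 1$, then $\|f\|_*^2\le2\|f\|_H^2$.

One step of $\hat K$ uses independent variables $\Gamma_{\ell i}\sim\mathrm{Gamma}(\alpha_\ell p_{\ell i})$, $i\in A_\ell$. Put $\Gamma_\ell=\sum_i\Gamma_{\ell i}$ and

$$\xi_\ell(f)=\sum_i\Gamma_{\ell i}(f_i-\bar f_\ell),\qquad\zeta_\ell(f,g)=\xi_\ell\big((f-\bar f_\ell)(g-\bar g_\ell)\big).$$

Since $\xi_\ell$ is linear and vanishes on constants,

$$\xi_\ell(fg)=\bar f_\ell\,\xi_\ell(g)+\bar g_\ell\,\xi_\ell(f)+\zeta_\ell(f,g). \tag{S1}$$

Represent the current state by $v\propto\boldsymbol\pi/\hat{\boldsymbol\pi}$ and its successor by $u\propto\boldsymbol\pi'/\hat{\boldsymbol\pi}$, scaled so that $\langle v\rangle=\langle u\rangle=1$. Let $\omega_\ell=1/\bar v_\ell$. The stationary flow from $j$ to $i$ is proportional to $\sum_\ell\omega_\ell\Gamma_{\ell i}p_{\ell j}u_j$. The balance equations are therefore equivalent to

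$$\sum_{\ell,i,j}\omega_\ell\Gamma_{\ell i}\,p_{\ell j}\,u_j(f_i-f_j)=0\qquad\forall f\in\mathbf R^n. \tag{S2}$$

Carrying out the sums over $i$ and $j$ gives

$$\sum_\ell\omega_\ell T_\ell(u,f)=0,\qquad\text{where }\ T_\ell(u,f)=\Gamma_\ell\operatorname{Cov}_\ell(u,f)-\bar u_\ell\,\xi_\ell(f). \tag{S3}$$

## 2 Concentration of the random generator

Let $\eta=C_0\sqrt{L/\kappa}$. Given the Gamma variables, call a vector $\omega\in[1/4,4]^d$ *good* if, for all $f,g\in\mathbf R^n$,

$$\Big|\sum_\ell\omega_\ell(\Gamma_\ell-\alpha_\ell)\operatorname{Cov}_\ell(f,g)\Big|\le\eta\|f\|_H\|g\|_H, \tag{a}$$

$$\Big|\sum_\ell\omega_\ell\,\zeta_\ell(f,g)\Big|\le\eta\|f\|_H\|g\|_H, \tag{b}$$

$$\Big|\sum_\ell\omega_\ell\,\xi_\ell(f)\,\bar g_\ell\Big|\le\eta\|f\|_H\|g\|_*. \tag{c}$$

**Lemma 2.** *For a suitable absolute constant $C_0$, every fixed $\omega\in[1/4,4]^d$ is good with probability at least $1-e^{-6L}/3$.*

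*Proof.* For independent symmetric random matrices $S_k$ and $t>0$, Tropp's master inequality [19, Theorem 3.6] states that

$$\mathbf P\Big(\lambda_{\max}\Big(\sum_kS_k\Big)\ge s\Big)\le e^{-ts}\operatorname{tr}\exp\Big(\sum_k\log\mathbf Ee^{tS_k}\Big).$$

If $\Gamma\sim\mathrm{Gamma}(a)$, $M$ is symmetric and $\|M\|\le b<1/t$, then

$$\log\mathbf Ee^{t(\Gamma-a)M}=-a\big(\log(I-tM)+tM\big)\preceq\frac{at^2M^2}{2(1-tb)} .$$

Optimizing over $t$ and applying the result to symmetric dilations, we obtain the following bound. Let $M_k$ be $n\times n$ matrices of norm at most $b$, and suppose that $\sum_ka_kM_kM_k^\intercal$ and $\sum_ka_kM_k^\intercal M_k$ have norm at most $\tau^2$. For independent $\Gamma_k\sim\mathrm{Gamma}(a_k)$,

$$\mathbf P\Big(\Big\|\sum_k(\Gamma_k-a_k)M_k\Big\|>\tau\sqrt{2x}+bx\Big)\le2ne^{-x}. \tag{S4}$$

Put $y_{\ell i}=(H^+)^{1/2}(\boldsymbol e_i-\boldsymbol p_\ell)$, $z_\ell=(H+\kappa I)^{-1/2}\boldsymbol p_\ell$ and $Q_\ell=\sum_ip_{\ell i}y_{\ell i}y_{\ell i}^\intercal$. Then

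$$\|y_{\ell i}\|_2^2\le2/\kappa,\qquad\|z_\ell\|_2^2\le1/\kappa,\qquad\sum_\ell\alpha_\ell Q_\ell\preceq I .$$

Each of (a), (b) and (c) follows from a bound $\|\sum_{\ell,i}(\Gamma_{\ell i}-\alpha_\ell p_{\ell i})\omega_\ell M_{\ell i}\|\le\eta$, where $M_{\ell i}$ equals, respectively,

$$Q_\ell,\qquad y_{\ell i}y_{\ell i}^\intercal-Q_\ell,\qquad y_{\ell i}z_\ell^\intercal .$$

All these matrices have norm at most $2/\kappa$. In the first two cases they are symmetric, and $\sum_ip_{\ell i}M_{\ell i}^2\preceq(2/\kappa)Q_\ell$. In the third, $\sum_ip_{\ell i}M_{\ell i}M_{\ell i}^\intercal\preceq Q_\ell/\kappa$. We claim that in the third case also $\sum_{\ell,i}\alpha_\ell p_{\ell i}M_{\ell i}^\intercal M_{\ell i}\preceq(4/\kappa)I$.

Let $R_{ij}=(\boldsymbol e_i-\boldsymbol e_j)^\intercal H^+(\boldsymbol e_i-\boldsymbol e_j)\le2/\kappa$. Since $\sum_ip_{\ell i}\|y_{\ell i}\|_2^2=\sum_{i<j}p_{\ell i}p_{\ell j}R_{ij}$, the claim is that

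$$\sum_\ell\alpha_\ell\sum_{i<j}p_{\ell i}p_{\ell j}R_{ij}\,\bar g_\ell^{\,2}\le\frac4\kappa\|g\|_*^2\qquad\forall g. \tag{S5}$$

We have $\bar g_\ell^{\,2}\le2\min(g_i^2,g_j^2)+2(g_i-\bar g_\ell)^2+2(g_j-\bar g_\ell)^2$. The left side of (S5) is thus at most

$$2\sum_{i<j}|H_{ij}|R_{ij}\min(g_i^2,g_j^2)+\frac4\kappa\|g\|_H^2 .$$

For $S\subseteq V$, let $H_S\preceq H$ be the Laplacian of the edges inside $S$. Then

$$\sum_{i<j;\ i,j\in S}|H_{ij}|R_{ij}=\operatorname{tr}(H^+H_S)\le\operatorname{rank}H_S\le|S| .$$

Integrating this over the level sets $S=\{i:g_i^2>s\}$ gives $\sum_{i<j}|H_{ij}|R_{ij}\min(g_i^2,g_j^2)\le\|g\|_2^2$, which proves (S5).

In all three cases, (S4) therefore applies with $b\lesssim1/\kappa$ and $\tau^2\lesssim1/\kappa$. Take $x=10L$. As $\kappa\ge L$, the deviation is $O(\sqrt{L/\kappa})$. The total failure probability is at most $6ne^{-10L}\le e^{-6L}/3$. $\square$

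By taking $C$ large, we may assume that $\eta\log n$ is smaller than any given absolute constant. If some $\omega$ is good, then (a) and (b) with $f=g$ give

$$\|f\|_H^2\lesssim\sum_\ell\Gamma_\ell\sigma_\ell(f)^2\lesssim\|f\|_H^2,\qquad\sum_{\ell,i}\Gamma_{\ell i}(f_i-\bar f_\ell)^2\lesssim\|f\|_H^2 . \tag{S6}$$

By the Cauchy–Schwarz inequality, it follows that

$$\sum_\ell|\xi_\ell(f)|\,\sigma_\ell(g)+\sum_\ell|\zeta_\ell(f,g)|\lesssim\|f\|_H\|g\|_H . \tag{S7}$$

## 3 Analysis of one iteration

The three lemmas of this section are deterministic. In the first two, $\omega$ is good and $u$ is the positive solution of (S2) with $\langle u\rangle=1$.

**Lemma 3.** *We have $\|u-\mathbf 1\|_\infty\le\rho$, where $\rho=C_1\eta\log n\ge\eta$ and $C_1$ is an absolute constant.*

*Proof.* Let $|q|\ge2$, $f=u^{q-1}$ and $g=u^{q/2}$. The function $s\mapsto(t^s-1)/s$ is nondecreasing, so $q(t^{2/q}-1)\le2(t-1)$ for $t>0$. With $t=g_j/g_i$, this yields

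$$q\,u_j(f_i-f_j)=q\,g_i^2(t^{2/q}-1)+q(g_i^2-g_j^2)\le-(g_i-g_j)^2+(q-1)(g_i^2-g_j^2).$$

Insert this into (S2), and use $\sum_jp_{\ell j}(g_i-g_j)^2\ge\sigma_\ell(g)^2$. We obtain

$$\sum_\ell\omega_\ell\Gamma_\ell\sigma_\ell(g)^2\le(q-1)\sum_\ell\omega_\ell\,\xi_\ell(g^2).$$

By (S6), (S1), (b) and (c), it follows that $\|g\|_H^2\lesssim|q|\eta\|g\|_H\|g\|_*$. If $|q|\eta\le c$ for a small absolute constant $c$, this rearranges to $\|g\|_H^2\lesssim q^2\eta^2\kappa\|g\|_2^2$. On the other hand, $\|g\|_H^2\ge\kappa n(\langle g^2\rangle-\langle g\rangle^2)$. After decreasing $c$ if necessary, we get

$$\langle u^q\rangle\le e^{O(q^2\eta^2)}\langle u^{q/2}\rangle^2\qquad\text{for }2\le|q|\le c/\eta .$$

Let $m$ be the largest power of two not exceeding $c/\eta$. Iterating over $q=2,4,\dots,m$ gives

$$\max_iu_i\le n^{1/m}\langle u^m\rangle^{1/m}\le n^{1/m}e^{O(m\eta^2)}\le1+a,$$

where $a$ is an absolute multiple of $\eta\log n$. Iterating over $q=-2,-4,\dots,-m$ likewise gives $\max_i1/u_i\le(1+a)\langle1/u\rangle$.

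By Markov's inequality applied to $1+a-u$, at least two thirds of the items satisfy $u_i\ge1-2a$. In the same way, at least two thirds satisfy $1/u_i\ge(1-2a)\langle1/u\rangle$. Some item satisfies both, so $\langle1/u\rangle\le(1-2a)^{-2}$. Therefore $\min_iu_i\ge(1-2a)^2/(1+a)$. $\square$

**Lemma 4.** *For all $f,h\in\mathbf R^n$ and every good $\tilde\omega$,*

$$\Big|\sum_\ell\tilde\omega_\ell\,\bar h_\ell\,T_\ell(u,f)\Big|\lesssim\rho\,\|f\|_H\|h\|_* .$$

*Proof.* Let $\delta=u-\mathbf 1$ and $\mu=\max_{h\ne0}\|\delta h\|_*/\|h\|_*$. We first show that $\mu\lesssim\rho$.

We have $\bar u_\ell\bar g_\ell=\overline{(ug)}_\ell-\operatorname{Cov}_\ell(u,g)$, where $|\operatorname{Cov}_\ell(u,g)|\le\rho\,\sigma_\ell(g)$ and $\|ug\|_*\le(1+\mu)\|g\|_*$. Hence (c) and (S7) give, for every good $\tilde\omega$,

$$\Big|\sum_\ell\tilde\omega_\ell\,\bar u_\ell\,\bar g_\ell\,\xi_\ell(f)\Big|\lesssim(\rho+\eta\mu)\|f\|_H\|g\|_* . \tag{S8}$$

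Since $|\bar u_\ell-1|\le\rho$, (b) and (S7) give

$$\Big|\sum_\ell\omega_\ell\,\bar u_\ell\,\zeta_\ell(f,g)\Big|\lesssim\rho\|f\|_H\|g\|_H . \tag{S9}$$

Fix $h$ and put $b=\delta h$. Averaging the identity

$$(\delta_i-\delta_j)(h_ib_i-h_jb_j)=(b_i-b_j)^2-\delta_i\delta_j(h_i-h_j)^2$$

against $p_{\ell i}p_{\ell j}/2$ shows that $\sigma_\ell(b)^2\le\operatorname{Cov}_\ell(u,hb)+\rho^2\sigma_\ell(h)^2$. Multiply by $\omega_\ell\Gamma_\ell$ and sum over $\ell$. By (S6), and by (S3) with $f=hb$,

$$\|b\|_H^2\lesssim\Big|\sum_\ell\omega_\ell\,\bar u_\ell\,\xi_\ell(hb)\Big|+\rho^2\|h\|_H^2 .$$

Expand $\xi_\ell(hb)$ by (S1), and apply (S8) and (S9). Adding $\kappa\|b\|_2^2\le\rho^2\kappa\|h\|_2^2$, we find

$$\|b\|_*^2\lesssim(\rho+\eta\mu)\|h\|_*\|b\|_*+\rho^2\|h\|_*^2 .$$

At a maximizing $h$, this reads $\mu^2\lesssim\rho\mu+\eta\mu^2+\rho^2$. Since $\eta$ is small, $\mu\lesssim\rho$.

Now consider the two terms of $T_\ell$. The term containing $\xi_\ell$ is bounded as required by (S8). For the other term, the identity $\bar h_\ell\delta=\delta h-\delta(h-\bar h_\ell)$ gives $|\bar h_\ell|\sigma_\ell(u)\le\sigma_\ell(\delta h)+\rho\,\sigma_\ell(h)$. By Cauchy–Schwarz and (S6),

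$$\sum_\ell\Gamma_\ell\,|\bar h_\ell\operatorname{Cov}_\ell(u,f)|\lesssim\big(\|\delta h\|_H+\rho\|h\|_H\big)\|f\|_H\lesssim\rho\|h\|_*\|f\|_H .\qquad\square$$

**Lemma 5.** *Let $v,v'\in[1/2,3/2]^n$ be two states, and let $u,u'$ be their successors under the same Gamma variables. Put $\omega_\ell=1/\bar v_\ell$ and $\omega'_\ell=1/\bar v'_\ell$. If $\omega$, $\omega'$ and $\omega\omega'$ are good, then $\|u'-u\|_H\lesssim\rho\|v'-v\|_H$.*

*Proof.* Let $f=u'-u$ and $h=v'-v$, both orthogonal to $\mathbf 1$. We have $\omega_\ell-\omega'_\ell=\omega_\ell\omega'_\ell\bar h_\ell$. Applying (S3) to both states gives

$$\sum_\ell\omega'_\ell T_\ell(f,f)=-\sum_\ell\omega'_\ell T_\ell(u,f)=\sum_\ell\omega_\ell\omega'_\ell\,\bar h_\ell\,T_\ell(u,f).$$

By (a) and (c), the left side is at least $(1/4-3\eta)\|f\|_H^2$. By Lemma 4, the right side is $O(\rho\|f\|_H\|h\|_H)$. $\square$

## 4 Proof of Theorem 3

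Let $\beta=e^{-6L}$ and $B_s=\{\boldsymbol\theta:\operatorname{osc}(\boldsymbol\theta-\hat{\boldsymbol\theta})\le s/6\}$, so that $B=B_1$. States in $B_2$ have $v\in[e^{-1/3},e^{1/3}]^n\subset[1/2,3/2]^n$. For such states, the three weight vectors of Lemma 5 lie in $[1/4,4]^d$. We may assume that $\rho\le1/20$, and then $\|u-\mathbf 1\|_\infty\le\rho$ implies membership in $B$. By Lemmas 2 and 3, every state in $B_2$ moves into $B$ with probability at least $1-\beta$.

**The posterior mass of $B$.** Invariance of $\nu$ gives $\nu(B)\ge(1-\beta)\nu(B_2)$. The density of $\nu$ is log-concave, and the set $\{(\boldsymbol\theta,s):\boldsymbol\theta\in B_s\}$ is convex. Marginals of log-concave functions are log-concave [20], so $s\mapsto\nu(B_s)$ is log-concave. Hence

$$\nu(B)\ge(1-\beta)^{s-1}\nu(B_s)\qquad\text{for }s\ge2. \tag{S10}$$

Let $U(x)$ be the negative log-density at $\hat{\boldsymbol\theta}+x$, shifted so that $U(0)=0$. It is convex and nonnegative, and $\nabla U(0)=0$. Integration by parts gives $\mathbf E\,U\le\mathbf E[x^\intercal\nabla U]=n-1$.

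Suppose that $x\perp\mathbf 1$ and $\operatorname{osc}x=1/6$. Along the segment from $0$ to $x$, every choice probability is at least $e^{-1/6}$ times its fitted value. Since $\|x\|_2^2\ge1/72$,

$$U(x)\ge\tfrac12e^{-1/6}\|x\|_H^2\ge\tfrac12e^{-1/6}\kappa/72\ge1 .$$

By convexity, $U\ge s$ outside $B_s$ for $s\ge1$, and so $\nu(B_s)\ge1-n/s$. Taking $s=\sqrt{n/\beta}$ in (S10) yields

$$\nu(B)\ge1-2\sqrt{n\beta}\ge1-\varepsilon/4 .$$

**Contraction.** Run one chain from the given point of $B$ and another from $\nu$, with the same Gamma variables, for $t_0=\lceil4L/\log(\kappa/L^3)\rceil$ steps. For $C$ large, $t_0\le2L$. At each step, the three weight vectors of Lemma 5 are determined by the past, so Lemma 2 applies conditionally. Except with probability $\varepsilon/4+t_0\beta\le\varepsilon/2$, both chains stay in $B$ and Lemma 5 applies at every step.

The contraction factor is $O(\rho)=O(\sqrt{L^3/\kappa})$, which is at most $(L^3/\kappa)^{1/4}$ for $C$ large. Initially $\|v'-v\|_\infty\le1$, and so $\|v'-v\|_H\le\sqrt N$. After $t_0$ steps, therefore,

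$$\|v'-v\|_\infty\le\kappa^{-1/2}\|v'-v\|_H\le e^{-L}\sqrt{N/\kappa}.$$

**Coalescence.** We finish with a one-shot coupling [21]. The successor of $v$ is a fixed function of the independent variables $\Gamma_{\ell i}/\bar v_\ell$. The Kullback–Leibler divergence between Gamma laws of shape $a$ and rates $r,r'\in[1/2,3/2]$ is

$$a\big(r'/r-1-\log(r'/r)\big)\lesssim a(r-r')^2 .$$

The shapes sum to $N$. By Pinsker's inequality, the total-variation distance between the laws of the two successors is at most a constant times

$$\sqrt N\,\|v'-v\|_\infty\le\frac{Ne^{-L}}{\sqrt\kappa}=\frac{\varepsilon}{n\sqrt\kappa}.$$

For $C$ large, this distance is at most $\varepsilon/2$.

The second chain has law $\nu$ at all times. The first is thus within $\varepsilon$ of $\nu$ after $t_0+1\le2+4L/\log(\kappa/L^3)$ steps. The distance to the invariant law cannot increase afterwards, which completes the proof. $\square$
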